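# Combing in One Stroke: Lifting State Tomography to Multi-Time Quantum Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afham, Sen and Tomamichel lift state tomography to channel tomography by a single correction, which is both the partial normalization and the fidelity projection, and which costs a factor $4$ in infidelity. We ask what happens when this correction is applied, one step at a time, to an $n$-step process with memory. Its two descriptions then define different maps. Iterated partial normalization is unstable: on qubits, it can turn an estimate of infidelity $O(n^{-1/3})$ into a process orthogonal to the true one. Iterated fidelity projection always attains at least the square of the optimal fidelity, and loses a factor below $6$ for every $n$ and every dimension. We then repair the partial normalization by a random rotation, which lowers the loss to the optimal factor $2$ and improves the known guarantee even for channels. Each correction is one sweep of polar decompositions, with cost linear in $n$ on matrix product estimates. Finally, we show that the infidelity to the nearest valid process is at most $6$ times the sum of the stepwise causality violations.

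## 1 Introduction

A multi-time quantum process receives a system $\mathsf A_k$ and returns a system $\mathsf B_k$ at each step $k\in[n]$, and may carry memory between steps [GW07, CDP09]. Feeding half of a maximally entangled state into every input prepares its Choi state $\rho$ on $\mathsf H_n$, where $\mathsf H_k:=\mathsf A_1\mathsf B_1\cdots\mathsf A_k\mathsf B_k$. Write $\rho_k$ and $\rho_k^-$ for the marginals on $\mathsf H_k$ and on $\mathsf H_{k-1}\mathsf A_k$, and $\pi_k$ for the maximally mixed state on $\mathsf A_k$. The Choi states of processes, called *combs*, form the set

$$\mathcal C_n:=\{\rho \text{ a state on } \mathsf H_n:\ \rho_k^-=\rho_{k-1}\otimes\pi_k\ \text{ for all } k\in[n]\}.\tag{1}$$

Quantum state tomography (QST) on copies of $\rho$ produces an estimate $\hat\rho$ that generally violates these constraints. A *regularizer* is a map that turns $\hat\rho$ into a comb. Its *loss* is the worst-case factor by which it multiplies the infidelity $1-\mathrm F$ with $\rho$.

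For channels ($n=1$), Afham, Sen and Tomamichel [AST26], building on [AT26], use the partial normalization

$$\hat\rho\ \mapsto\ \hat\rho_{\mathsf A}^{-1/2}\,\hat\rho\,\hat\rho_{\mathsf A}^{-1/2}/d_{\mathsf A}.\tag{2}$$

This is the exact fidelity projection onto $\mathcal C_1$, so its loss is at most $4$. The exact projection onto $\mathcal C_n$ has the same guarantee, but it is a semidefinite program with no known closed form. Already for $n=2$ it contains the computation of the conditional max-entropy.

**Two ways to iterate.** Each constraint in (1) fixes a marginal, so one can try to enforce the constraints one at a time. Reading (2) as a division by the marginal leads to the *sequential normalization* $\mathrm N_0$, the case $t=0$ of

$$\mathrm N_t(\hat\rho):=G(\tfrac12+it)\,\hat\rho\,G(\tfrac12+it)^\dagger,\qquad G:=g_1g_2\cdots g_n,\qquad g_k(z):=(\hat\rho_{k-1}\otimes\pi_k)^{z}(\hat\rho_k^-)^{-z}.\tag{3}$$

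Reading (2) as a projection leads to the *sequential projection* $\Pi_{\rm seq}(\hat\rho):=\tilde\rho_n$, where $\tilde\rho_0=1$ and

$$\tilde\rho_k\in\operatorname{argmax}\{\mathrm F(\hat\rho_k,\sigma):\ \sigma\ge 0,\ \operatorname{Tr}_{\mathsf B_k}\sigma=\tilde\rho_{k-1}\otimes\pi_k\}.\tag{4}$$

For $\hat\rho>0$, both maps have closed forms and return combs. They agree when $n=1$, and also on classical distributions. Our question is whether either has a loss independent of the number of steps.

**The answer.** The projection does (Theorem 1) and the normalization does not (Theorem 4). However, if $t$ in (3) is drawn with density $\operatorname{sech}(\pi t)$, then

$$\mathbb E\,\mathrm F(\rho,\mathrm N_t(\hat\rho))\ \ge\ \mathrm F(\rho,\hat\rho)^2\qquad\text{for every comb }\rho$$

(Theorem 5), and no regularizer has a better dimension-free guarantee (Proposition 6). The table summarizes the results, which also cover singular estimates. The two losses marked optimal are optimal among all regularizers and among deterministic memory-preserving ones, respectively.

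| Regularizer | Steps | Loss | Computation |
|---|---|---|---|
| Partial normalization [AST26] | $1$ | $4$ | closed form |
| Sequential normalization | $n$ | $\Omega(n^{1/3})$ | one sweep |
| Sequential projection | $n$ | $\le 3+2\sqrt2$ | one sweep |
| Randomly rotated normalization | $n$ | $2$ in expectation (optimal) | one sweep |
| Its derandomization | $n$ | $4$ (optimal) | search over two scalars |

**Related works.** Multi-time tomography has enforced causality by iterative Euclidean projection [WPHMH22] and, for tensor-network models, by penalizing sampled constraints [WJHM23]. The closest rounding guarantee we know is [BWZHC22, Lemma 12]. It converts stepwise trace-norm violations $\eta_k$ into a comb at trace distance $O(\sum_k\sqrt{\eta_k})$. Theorem 8 improves this to $O(\sqrt{\sum_k\eta_k})$, and is a quantum counterpart of Jayram's subadditivity of the squared Hellinger distance [Jay09].

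**Novelty relative to earlier techniques.** A single step of (4) was solved in [AT26], and polar updates are standard in tensor-network optimization [EV09]. Guarantees of the form "at least the square of the optimum" go back to Barnum and Knill [BK02]. The constant $1+\sqrt2$ appears for the replacement of one marginal in [MD24, Lemma 2.5]. Random rotations analyzed by complex interpolation come from the theory of recovery maps [Wil15, JRSWW18, SBT17], and Marwah and Dupuis [MD24] apply them along a chain of marginals under relative-entropy hypotheses. Our contribution is the counterexample, together with bounds that assume only fidelity and do not deteriorate with $n$.

**Organization.** Section 2 sets up a matrix product description of estimates. Section 3 analyzes the regularizers and derives the tomography guarantees. Section 4 relates stepwise and global violations of causality. The appendices contain the two lower-bound constructions and a change of representation.

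## 2 Notation and preliminaries

All spaces are finite dimensional, $d_k:=\dim\mathsf A_k$ and $d_k':=\dim\mathsf B_k$. Identity factors are left implicit. Powers of a positive semidefinite (PSD) matrix are taken on its support, so $P^0$ is the support projector. A polar decomposition is $M=U|M|$ with $U$ an isometry, and any choice of $U$ is allowed.

The root fidelity is $\mathrm F(P,Q):=\|P^{1/2}Q^{1/2}\|_1$. On states, the Bures distance is $\mathrm d_{\rm B}:=\sqrt{2(1-\mathrm F)}$, and we put $\mathrm F(\hat\rho,\mathcal C_n):=\max_{\sigma\in\mathcal C_n}\mathrm F(\hat\rho,\sigma)$. We use the concavity of $\mathrm F$, data processing and Uhlmann's theorem [Wat18]. The last says that if $\psi\in\mathsf H\otimes\mathsf E$ and $\phi\in\mathsf H\otimes\mathsf E'$ purify $P$ and $Q$, then

$$\mathrm F(P,Q)=\big\|\operatorname{Tr}_{\mathsf H}|\psi\rangle\langle\phi|\big\|_1=\max_{L:\mathsf E'\to\mathsf E,\ \|L\|_\infty\le1}|\langle\psi|L|\phi\rangle|.\tag{5}$$

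**Averaging over an input.** Let $\operatorname{tr}_k:=d_k^{-1}\operatorname{Tr}_{\mathsf A_k}$. Suppose $T$ and $Q$ map $\mathsf E\otimes\mathsf A_k$ and $\mathsf E'\otimes\mathsf A_k$ into a common space, and $\operatorname{tr}_k[T^\dagger T]\le I$. Then

$$\|\operatorname{tr}_k[T^\dagger Q]\|_2^2\le\|Q\|_2^2/d_k\qquad\text{and}\qquad\|\operatorname{tr}_k[T^\dagger Q]\|_\infty\le\|Q\|_\infty.\tag{6}$$

To see this, put $\widetilde Tv:=d_k^{-1/2}\sum_a|a\rangle\otimes T(v\otimes|a\rangle)$. Then $\operatorname{tr}_k[T^\dagger Q]=\widetilde T^\dagger\widetilde Q$, and $\widetilde T$ is a contraction. Moreover $\|\widetilde Q\|_2^2=\|Q\|_2^2/d_k$ and $\|\widetilde Q\|_\infty\le\|Q\|_\infty$.

**Chains.** A *chain* $J$ is a sequence of operators $J_k:\mathsf E_{k-1}\otimes\mathsf A_k\to\mathsf B_k\otimes\mathsf E_k$ with $\mathsf E_0=\mathbb C$. Its *memory dimensions* are $\chi_k:=\dim\mathsf E_k$. It defines matrix product vectors and a PSD matrix by

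$$\psi^J_0:=1,\qquad\psi^J_k:=\widetilde J_k\,\psi^J_{k-1}\in\mathsf H_k\otimes\mathsf E_k,\qquad\rho^J:=\operatorname{Tr}_{\mathsf E_n}|\psi_n^J\rangle\langle\psi_n^J|.$$

For two chains $J,W$, possibly with different memories, the definition gives

$$\operatorname{Tr}_{\mathsf H_{k-1}\mathsf A_k}|\psi_k^J\rangle\langle\psi_k^W|=J_k\Big(\operatorname{Tr}_{\mathsf H_{k-1}}|\psi_{k-1}^J\rangle\langle\psi_{k-1}^W|\Big)W_k^\dagger/d_k,\tag{7}$$

$$\langle\psi_k^J|L|\psi_k^W\rangle=\langle\psi_{k-1}^J|\operatorname{tr}_k[J_k^\dagger LW_k]|\psi_{k-1}^W\rangle,\tag{8}$$

where $L$ is any operator between their $k$-th memories.

A chain is *normalized* if $\operatorname{tr}_k[J_k^\dagger J_k]=I$ for all $k$, that is, if every $\widetilde J_k$ is an isometry. Then $\rho^J$ is a state and $\psi_k^J$ purifies its marginal on $\mathsf H_k$. Every state has a normalized chain, because a minimal purification of $\rho_k$ is an isometric image of one of $\rho_{k-1}$.

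A chain is *isometric* if every $J_k$ is an isometry, and then $\rho^J$ is a comb. Conversely, every comb has an isometric chain [CDP09], by the same argument applied to $\rho_{k-1}\otimes\pi_k$.

**The estimate.** We fix a normalized chain $K$ with $\rho^K=\hat\rho$ and

$$d_k\chi_{k-1}\le d_k'\chi_k\qquad\text{for all }k.\tag{9}$$

Condition (9) says that isometries of the same shape as the $K_k$ exist. It can always be arranged: for $k=1,\dots,n$, raise $\chi_k$ to $\lceil d_k\chi_{k-1}/d_k'\rceil$ if it is smaller, and extend the isometries $\widetilde K_k$. If $d_k\le d_k'$ for all $k$, this padding does not change $\chi:=\max_k\chi_k$. The memory states of the estimate are

$$\Lambda_k:=\operatorname{Tr}_{\mathsf H_k}|\psi_k^K\rangle\langle\psi_k^K|=\operatorname{Tr}_{\mathsf B_k}[K_k\Lambda_{k-1}K_k^\dagger]/d_k,\qquad\Lambda_0=1.$$

For $X\ge0$ on $\mathsf E_{k-1}$, Kadison's inequality gives $(\operatorname{tr}_k|K_kX|)^2\le\operatorname{tr}_k[XK_k^\dagger K_kX]=X^2$. Since the square root is operator monotone,

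$$\operatorname{tr}_k|K_kX|\le X.\tag{10}$$

## 3 Lifting QST algorithms to multi-time processes

### 3.1 The sequential projection

The following sweep implements (4). For $n=1$ it is the Kraus-form projection of [AST26].

> **Algorithm 1 (Sequential projection).** Set $X_0=1$. For $k=1,\dots,n$:
>
> 1. Compute a polar decomposition $K_kX_{k-1}=V_kP_k$.
> 2. Set $X_k=\operatorname{Tr}_{\mathsf B_k}[V_kP_kV_k^\dagger]/d_k$.
>
> Return the isometric chain $V$, which represents $\Pi_{\rm seq}(\hat\rho):=\rho^V$.

The output has the memory dimensions of $K$. If all inputs and outputs have dimension at most $d$, the sweep takes $O(nd^3\chi^3)$ arithmetic operations.

**Theorem 1 (Regularization by sequential projection).** Let $\hat\rho$ be any state on $\mathsf H_n$ and let $\tilde\rho=\Pi_{\rm seq}(\hat\rho)$.

1. *Projection.* The marginals of $\tilde\rho$ solve (4), and $\mathrm F(\hat\rho_k,\tilde\rho_k)=\operatorname{Tr}X_k$.
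2. *Near-optimality.* $\mathrm F(\hat\rho,\mathcal C_n)^2\le\mathrm F(\hat\rho,\tilde\rho)\le\mathrm F(\hat\rho,\mathcal C_n)$.
3. *Stability.* For every $\rho\in\mathcal C_n$,
$$1-\mathrm F(\rho,\tilde\rho)\le(3+2\sqrt2)\,\big(1-\mathrm F(\rho,\hat\rho)\big).$$

The sweep never looks ahead, while part 2 compares it with every comb. The comparison works because the matrices $X_k$ also form a certificate of the following kind.

**Lemma 2 (Certificate).** Let $J$ be any chain, and let $X_k\ge0$ act on $\mathsf E_k$, with $X_0=1$. Suppose that for every $k$ there is a factorization $J_kX_{k-1}^{1/2}=M_kT_k$, with $T_k$ acting on $\mathsf E_{k-1}\otimes\mathsf A_k$, such that

$$\operatorname{tr}_k[T_k^\dagger T_k]\le I\qquad\text{and}\qquad\operatorname{Tr}_{\mathsf B_k}[M_kM_k^\dagger]/d_k=X_k.$$

Then $\mathrm F(\rho^J,\rho)^2\le\operatorname{Tr}X_n$ for every $\rho\in\mathcal C_n$.

*Proof.* Let $W$ be an isometric chain for $\rho$. By (5), there is a contraction $L_n$ with $\mathrm F(\rho^J,\rho)=|\langle\psi_n^J|L_n|\psi_n^W\rangle|$. Define $L_{k-1}:=\operatorname{tr}_k[J_k^\dagger L_kW_k]$. By (8), the scalar $L_0$ satisfies $|L_0|=\mathrm F(\rho^J,\rho)$. Using (6) and $\|W_k\|_\infty=1$,

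$$\|X_{k-1}^{1/2}L_{k-1}\|_2^2=\|\operatorname{tr}_k[T_k^\dagger M_k^\dagger L_kW_k]\|_2^2\le\frac{\|M_k^\dagger L_k\|_2^2}{d_k}=\|X_k^{1/2}L_k\|_2^2.$$

Chaining these inequalities gives $|L_0|^2\le\|X_n^{1/2}L_n\|_2^2\le\operatorname{Tr}X_n$. ∎

*Proof of Theorem 1.* (1) By (7) and induction on $k$,

$$\operatorname{Tr}_{\mathsf H_{k-1}\mathsf A_k}|\psi_k^K\rangle\langle\psi_k^V|=V_kP_kV_k^\dagger/d_k\qquad\text{and}\qquad\operatorname{Tr}_{\mathsf H_k}|\psi_k^K\rangle\langle\psi_k^V|=X_k.$$

These matrices are PSD and have equal trace, so (5) gives $\mathrm F(\hat\rho_k,\tilde\rho_k)=\operatorname{Tr}X_k=\mathrm F(\hat\rho_k^-,\tilde\rho_k^-)$. By data processing, no extension of $\tilde\rho_k^-=\tilde\rho_{k-1}\otimes\pi_k$ has larger fidelity with $\hat\rho_k$.

(2) The upper bound holds because $\tilde\rho$ is a comb. For the lower bound, apply Lemma 2 with

$$J=K,\qquad M_k=V_kP_k^{1/2},\qquad T_k=P_k^{1/2}X_{k-1}^{-1/2}.$$

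Indeed $M_kT_k=K_kX_{k-1}^{1/2}$. The condition on $M_k$ is the definition of $X_k$, and (10) gives $\operatorname{tr}_k[T_k^\dagger T_k]=X_{k-1}^{-1/2}\operatorname{tr}_k[P_k]X_{k-1}^{-1/2}\le I$.

(3) By part 2, $1-\mathrm F(\hat\rho,\tilde\rho)\le1-\mathrm F(\hat\rho,\rho)^2\le2(1-\mathrm F(\hat\rho,\rho))$. The triangle inequality then gives $\mathrm d_{\rm B}(\rho,\tilde\rho)\le(1+\sqrt2)\,\mathrm d_{\rm B}(\rho,\hat\rho)$, and squaring finishes the proof. ∎

**Remark 3 (The square is necessary).** Let $n=2$, let $\mathsf A_1$ and $\mathsf B_2$ be trivial, and take $\hat\rho=q|0\rangle\langle0|\otimes\pi_2+(1-q)|11\rangle\langle11|$. The sweep returns $\hat\rho_1\otimes\pi_2$, whose fidelity with $\hat\rho$ is $q+(1-q)/\sqrt{d_2}$. The comb $|0\rangle\langle0|\otimes\pi_2$ has fidelity $\sqrt q$. As $d_2\to\infty$, two steps therefore already reach the worst case of part 2.

### 3.2 The sequential normalization

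We first extend (3) to singular estimates. Put

$$M_k:=K_k\Lambda_{k-1}^{1/2},\qquad S_k:=M_k^\dagger M_k,\qquad K_k(z):=M_kS_k^{-z}\Lambda_{k-1}^{z-1/2},\tag{11}$$

and take a polar decomposition $M_k=U_kS_k^{1/2}$. For $t\in\mathbb R$ and $w\in\mathbb C$, define

$$U_k(t,w):=U_k\big(S_k^{-it}+w(I-S_k^0)\big)\big(\Lambda_{k-1}^{it}+I-\Lambda_{k-1}^0\big).\tag{12}$$

For $|w|=1$ both brackets are unitary. Hence $\mathrm N_{t,w}(\hat\rho):=\rho^{U(t,w)}$ is a comb with the memory dimensions of $K$, and it costs the same as Algorithm 1. Since $S_k(I-\Lambda_{k-1}^0)=0$, we also have $U_k(t,0)=K_k(\frac12+it)$.

If every $S_k$ is invertible, then $w$ plays no role and $\mathrm N_{t,w}$ is the map $\mathrm N_t$ of (3) (Appendix C). In particular, $\mathrm N_0$ takes the polar factor of $K_k\Lambda_{k-1}^{1/2}$ where Algorithm 1 takes that of $K_kX_{k-1}$.

**Theorem 4 (Instability of the sequential normalization).** For all sufficiently large $n$, there are a pure comb $\rho\in\mathcal C_n$ and a pure state $\hat\rho$ such that

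$$\mathrm F(\rho,\hat\rho)\ge1-O(n^{-1/3})\qquad\text{and}\qquad\mathrm F(\rho,\mathrm N_0(\hat\rho))=0.$$

All inputs, outputs and memories have dimension at most $2$, and every $S_k$ is invertible.

The construction is in Appendix A. Each normalized step rotates a memory qubit by a small systematic angle, and these angles add up to $\pi/2$. The weight $\Lambda_{k-1}$ depends on the estimate alone and does not register this drift. The weight $X_{k-1}$ is the overlap between the estimate and the comb built so far, so the projection takes its earlier corrections into account.

### 3.3 The rotated normalization

Draw $t$ from the probability measure $\mu(\mathrm dt):=\operatorname{sech}(\pi t)\,\mathrm dt$ and, independently, $w$ uniformly from the unit circle. The same pair is used at all $n$ steps.

**Theorem 5 (Regularization by rotated normalization).** Let $\hat\rho$ be any state on $\mathsf H_n$.

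1. *Random rotation.* For every $\rho\in\mathcal C_n$,
$$\mathbb E\log\mathrm F(\rho,\mathrm N_{t,w}(\hat\rho))\ge2\log\mathrm F(\rho,\hat\rho).$$
In particular, $\mathbb E\,\mathrm F(\rho,\mathrm N_{t,w}(\hat\rho))\ge\mathrm F(\rho,\hat\rho)^2\ge1-2(1-\mathrm F(\rho,\hat\rho))$.
2. *Averaging.* The comb $\overline{\mathrm N}(\hat\rho):=\mathbb E\,\mathrm N_{t,w}(\hat\rho)$ satisfies $\mathrm F(\rho,\overline{\mathrm N}(\hat\rho))\ge\mathrm F(\rho,\hat\rho)^2$ for every $\rho\in\mathcal C_n$.
3. *Derandomization.* There is a pair $(t_*,w_*)$, depending only on the estimate, with $1-\mathrm F(\rho,\mathrm N_{t_*,w_*}(\hat\rho))\le4(1-\mathrm F(\rho,\hat\rho))$ for every $\rho\in\mathcal C_n$.

*Proof.* We use the Poisson formula for a strip and Hirschman's inequality [Hir52]. For an entire function $f$ that is bounded on $|\operatorname{Re}z|\le\frac12$, they read

$$f(0)=\frac12\sum_\pm\int f(\pm\tfrac12+it)\,\mu(\mathrm dt),\qquad\log|f(0)|\le\frac12\sum_\pm\int\log|f(\pm\tfrac12+it)|\,\mu(\mathrm dt).\tag{13}$$

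(1) Embed $\mathsf E_n$ in a larger space if necessary, and choose a purification $\phi$ of $\rho$ with $\langle\phi|\psi_n^K\rangle=\mathrm F(\rho,\hat\rho)$. Define

$$f(z):=\langle\phi|\psi_n^{K(z)}\rangle.$$

This is a finite linear combination of functions $e^{uz}$ with $u\in\mathbb R$, so (13) applies. Since $K_k(0)=K_k\Lambda_{k-1}^0$ and $\Lambda_{k-1}^0$ fixes $\psi_{k-1}^K$, we have $f(0)=\mathrm F(\rho,\hat\rho)$.

On the line $\operatorname{Re}z=-\frac12$, apply Lemma 2 with $J=K(z)$, $X_k=\Lambda_k$, $M_k$ as in (11), and $T_k=S_k^{-z}\Lambda_{k-1}^z$. The condition on $M_k$ is the recursion for $\Lambda_k$. Since $\operatorname{tr}_kS_k=\Lambda_{k-1}$,

$$\operatorname{tr}_k[T_k^\dagger T_k]=\Lambda_{k-1}^{\bar z}\operatorname{tr}_k[S_k]\,\Lambda_{k-1}^z=\Lambda_{k-1}^0\le I.$$

Thus $|f(z)|^2\le\mathrm F(\rho^{K(z)},\rho)^2\le\operatorname{Tr}\Lambda_n=1$ on this line, and (13) gives

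$$\int\log|f(\tfrac12+it)|\,\mu(\mathrm dt)\ge2\log\mathrm F(\rho,\hat\rho).\tag{14}$$

Write $\psi_{t,w}:=\psi_n^{U(t,w)}$. For fixed $t$, the overlap $\langle\phi|\psi_{t,w}\rangle$ is a polynomial in $w$ with constant term $f(\frac12+it)$. Uhlmann's theorem and Jensen's formula give

$$\mathbb E_w\log\mathrm F(\rho,\mathrm N_{t,w}(\hat\rho))\ge\mathbb E_w\log|\langle\phi|\psi_{t,w}\rangle|\ge\log|f(\tfrac12+it)|.$$

Integrating over $t$ and using (14) proves the first claim. The second follows from concavity of the logarithm.

(2) This follows from part 1 and concavity of the fidelity.

(3) Let $\bar\psi:=\mathbb E\,\psi_{t,w}$. Choose $\psi_*=\psi_{t_*,w_*}$ with $\|\psi_*-\bar\psi\|^2\le\mathbb E\|\psi_{t,w}-\bar\psi\|^2$, a choice that does not involve $\rho$. The first identity in (13) and the bound on the left line give

$$\operatorname{Re}\langle\phi|\bar\psi\rangle=\operatorname{Re}\int f(\tfrac12+it)\,\mu(\mathrm dt)\ge2\mathrm F(\rho,\hat\rho)-1.$$

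By the bias–variance decomposition,

$$\|\psi_*-\phi\|^2\le2\|\psi_*-\bar\psi\|^2+2\|\bar\psi-\phi\|^2\le2\,\mathbb E\|\psi_{t,w}-\phi\|^2\le8\big(1-\mathrm F(\rho,\hat\rho)\big).$$

The left side is at least $2(1-\mathrm F(\rho,\mathrm N_{t_*,w_*}(\hat\rho)))$. ∎

**The case of channels.** Let $n=1$, let $\hat\rho_{\mathsf A}>0$ have eigenvalues $\lambda_i$, and write $\hat\rho$ in blocks $\hat\rho_{ij}$ in the corresponding eigenbasis. Since $\int e^{iut}\mu(\mathrm dt)=\operatorname{sech}(u/2)$,

$$\mathrm N_0(\hat\rho)_{ij}=\frac1{d_{\mathsf A}}\frac{\hat\rho_{ij}}{\sqrt{\lambda_i\lambda_j}},\qquad\overline{\mathrm N}(\hat\rho)_{ij}=\frac1{d_{\mathsf A}}\frac{\hat\rho_{ij}}{(\lambda_i+\lambda_j)/2}.$$

Replacing the geometric mean in the partial normalization by the arithmetic mean thus lowers the loss from $4$ to $2$, although it may raise the rank. The random rotation keeps the rank and achieves $2$ in expectation. Part 2 of the next result shows that a deterministic map cannot have both properties.

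**Proposition 6 (Optimal constants).** Let $n=1$ and $d_1=d_1'=d\ge3$.

1. *Arbitrary regularizers.* For each $x\in\{1/d,\dots,(d-1)/d\}$ and each regularizer $\mathrm R$, possibly randomized, there are $\hat\rho$ and $\rho\in\mathcal C_1$ with $\mathrm F(\rho,\hat\rho)^2=x$ and $\mathbb E\,\mathrm F(\rho,\mathrm R(\hat\rho))\le\sqrt{x^2+d^{-2}}$. In particular, the loss is at least $2-O(1/d)$.
2. *Deterministic, rank-preserving regularizers.* If $\mathrm R$ is deterministic and maps pure states to pure states, its loss is at least $4-O(1/d)$.

The proof is in Appendix B.

### 3.4 Sample complexity

**Corollary 7 (Lifting).** Suppose a QST algorithm reaches infidelity $\varepsilon$ from $N(\varepsilon)$ copies with probability at least $1-\delta$. Then for every $n$, a comb within infidelity $\varepsilon$ of an unknown $n$-step process can be learned, with the same confidence, from $N(\varepsilon/6)$ runs using $\Pi_{\rm seq}$, or from $N(\varepsilon/2)$ runs using $\overline{\mathrm N}$.

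*Proof.* Each run prepares one copy of the Choi state. On the success event of the QST algorithm, apply Theorem 1(3) or Theorem 5(2). ∎

For example, let $\rho$ be a multi-qubit comb of total dimension $D$, rank $r$ and least nonzero eigenvalue $\lambda_r$. Put $\ell:=D^{\log_23}\log(D/\delta)$. Once $N\ge512\,\ell/(3\lambda_r^2)$, the thresholded least-squares estimate of [AST26, Appendix A] has infidelity at most $128\,r\ell/(9\lambda_rN)$ with probability at least $1-\delta$. Following it with Algorithm 1 gives a valid process of infidelity $\varepsilon\le r\lambda_r/2$ from $O(r\ell/(\lambda_r\varepsilon))$ runs, using non-adaptive local Pauli measurements.

## 4 From stepwise to global causality

The violation of the $k$-th constraint in (1) is measured by

$$\gamma_k:=1-\mathrm F(\hat\rho_k^-,\hat\rho_{k-1}\otimes\pi_k).$$

A hybrid argument gives $1-\mathrm F(\hat\rho,\mathcal C_n)\le(\sum_k\sqrt{\gamma_k})^2$. The following bound is smaller by a factor of up to $n/6$.

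**Theorem 8 (Violations add in infidelity).** Every state $\hat\rho$ on $\mathsf H_n$ satisfies

$$1-\mathrm F(\hat\rho,\mathcal C_n)\le6\sum_k\gamma_k\qquad\text{and}\qquad1-\mathrm F(\hat\rho,\Pi_{\rm seq}(\hat\rho))\le12\sum_k\gamma_k.$$

*Proof.* Take polar decompositions $K_k\Lambda_{k-1}=W_k|K_k\Lambda_{k-1}|$. The vector $\widetilde W_k\psi_{k-1}^K$ purifies $\hat\rho_{k-1}\otimes\pi_k$. Hence (5) and (7) give $1-\gamma_k=\operatorname{Tr}|K_k\Lambda_{k-1}|/d_k$. Put $O_k:=\operatorname{tr}_k[K_k^\dagger W_k]$. By (10),

$$\Delta_k:=\Lambda_{k-1}(I-O_k)=\Lambda_{k-1}-\operatorname{tr}_k|K_k\Lambda_{k-1}|\ge0,\qquad\operatorname{Tr}\Delta_k=\gamma_k.$$

Let $L_n:=I$ and $L_{k-1}:=\operatorname{tr}_k[K_k^\dagger L_kW_k]$. These are contractions by (6), and $|L_0|\le\mathrm F(\hat\rho,\rho^W)$ by (5) and (8). Consider the potential

$$\Phi_k:=\|\Lambda_k^{1/2}(2I-L_k)\|_2^2,\qquad\Phi_n=1,\qquad\Phi_0=|2-L_0|^2.$$

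Fix $k$, and set

$$C:=\operatorname{tr}_k[K_k^\dagger(2I-L_k)W_k]=2O_k-L_{k-1},\qquad C':=2I-L_{k-1}.$$

Both have operator norm at most $3$, and $\Lambda_{k-1}(C'-C)=2\Delta_k$. Applying (6) with $T=I$,

$$\|\Lambda_{k-1}^{1/2}C\|_2^2\le\|\Lambda_{k-1}^{1/2}K_k^\dagger(2I-L_k)\|_2^2/d_k=\Phi_k.$$

It follows that

$$\Phi_{k-1}-\Phi_k\le\|\Lambda_{k-1}^{1/2}C'\|_2^2-\|\Lambda_{k-1}^{1/2}C\|_2^2=2\operatorname{Re}\operatorname{Tr}[(C'+C)^\dagger\Delta_k]\le12\gamma_k.$$

Summing over $k$ gives $2-|L_0|\le(1+12\sum_k\gamma_k)^{1/2}\le1+6\sum_k\gamma_k$. Since $\rho^W$ is a comb, the first claim follows. The second follows from Theorem 1(2). ∎

The bound is tight up to its constant. For a product of single-step states, tracing out all outputs shows that $\mathrm F(\hat\rho,\mathcal C_n)\le\prod_k(1-\gamma_k)$.

## 5 Conclusion

State tomography lifts to multi-time process tomography through one sweep of polar decompositions, at a loss independent of the dimensions and of the number of steps. The fidelity projection can be iterated directly. The partial normalization needs a random rotation, and with it attains the optimal loss.

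Our guarantees concern Choi fidelity, which averages over inputs, and not the worst case over adaptive experiments. The sweeps preserve memory dimensions satisfying (9), so they can raise the Choi rank of an estimate that needs padding. The sharp loss of $\Pi_{\rm seq}$, which lies between $4$ and $3+2\sqrt2$, remains open, as does the exact growth of the loss of $\mathrm N_0$.

## A Proof of Theorem 4

**The estimate.** Let $m=n-2$. For a parameter $x\in(0,\frac12)$, put $y=x^4$, $y'=(1-x)y$, $s=(y^2+y'^2)/2$, and

$$M_+=\begin{pmatrix}1&-y\\y&x\end{pmatrix},\qquad M_-=\begin{pmatrix}1&y'\\-y'&0\end{pmatrix}.$$

Direct multiplication gives

$$\frac12\sum_\pm M_\pm^{\mathsf T}M_\pm=\frac12\sum_\pm M_\pm M_\pm^{\mathsf T}=\Sigma:=\operatorname{diag}\Big(1+s,\ \frac{x^2}2+s\Big).\tag{15}$$

Let $\Lambda=\Sigma/\operatorname{Tr}\Sigma=\operatorname{diag}(\lambda_0,\lambda_1)$. The chain $K$ has three parts.

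1. The first step has trivial input and prepares $\sum_i\sqrt{\lambda_i}\,|i\rangle_{\mathsf B_1}|i\rangle_{\mathsf E_1}$.
2. Each of the $m$ middle steps has a qubit input and output with basis $|\pm\rangle$, and $K_k=\sum_\pm|\pm\rangle\langle\pm|\otimes M_\pm\Sigma^{-1/2}$. The second factor acts on the memory.
3. The last step has trivial input and outputs the memory qubit, with $\mathsf E_n=\mathbb C$.

By (15), $K$ is normalized and $\Lambda_k=\Lambda$ for $1\le k<n$. Condition (9) holds. Since $\det M_\pm>0$, every $S_k$ is invertible.

**The true process.** Let $\rho$ output $|0\rangle$ at the first and last steps and act as the identity channel at the middle steps. Consider any chain with the first and last steps above and with middle steps $\sum_\pm|\pm\rangle\langle\pm|\otimes J_\pm$. Its fidelity with $\rho$ is

$$\sqrt{\lambda_0}\ \Big|\langle0|\Big(\frac{J_++J_-}2\Big)^m|0\rangle\Big|.\tag{16}$$

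**Fidelity after normalization.** The map $\mathrm N_0$ leaves the first and last steps unchanged, and replaces the middle blocks by the polar factors of $M_\pm$.

Let $R(\theta)$ be the rotation by $\theta$. A real matrix $\left(\begin{smallmatrix}a&-c\\c&b\end{smallmatrix}\right)$ with positive trace and determinant has polar factor $R(\theta)$, where $\theta=\arctan(2c/(a+b))$. Indeed, multiplying it on the left by $R(-\theta)$ gives a symmetric matrix with positive trace and determinant. The polar factors of $M_\pm$ are therefore $R(\theta_\pm)$, with

$$\theta_+=\arctan\frac{2y}{1+x},\qquad\theta_-=-\arctan\big(2y(1-x)\big).$$

Their mean angle is

$$\bar\theta:=\frac{\theta_++\theta_-}2=\frac{x^2y}{1+x}+O(y^3)=x^6\big(1+O(x)\big).$$

By continuity, for every large $m$ we can choose $x=\Theta(m^{-1/6})$ so that $m\bar\theta=\pi/2$. Since

$$\tfrac12\big(R(\theta_+)+R(\theta_-)\big)=\cos\Big(\frac{\theta_+-\theta_-}2\Big)R(\bar\theta),$$

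expression (16) is proportional to $\cos(m\bar\theta)=0$.

**Fidelity before normalization.** For the estimate itself, the matrix in (16) is

$$Q=\begin{pmatrix}1&-xy/2\\xy/2&x/2\end{pmatrix}\Sigma^{-1/2}.$$

It is a contraction by (6). Since $s\le y^2$, its entries satisfy

$$|1-Q_{00}|\le y^2/2,\qquad|Q_{01}|\le y,\qquad|Q_{10}|\le xy/2,\qquad|Q_{11}|\le1/\sqrt2.$$

Write $Q^j|0\rangle=u_j|0\rangle+v_j|1\rangle$. Then $|u_j|\le1$ and $|v_{j+1}|\le xy/2+|v_j|/\sqrt2$, so $|v_j|\le2xy$ by induction. Consequently $|u_{j+1}-u_j|\le y^2/2+2xy^2\le3y^2$. Finally $\sqrt{\lambda_0}\ge1-\lambda_1\ge1-x^2$, and hence

$$1-\mathrm F(\rho,\hat\rho)\le x^2+3mx^8=O(m^{-1/3}).\qquad∎$$

## B Proof of Proposition 6

Let $x=m/d$, let $P$ project onto the first $m$ basis vectors, and let $Q=I-P$. Take for $\hat\rho$ the pure state $m^{-1/2}\sum_{i\le m}|ii\rangle$. For a unitary $U$ on the range of $Q$, let $\rho_U$ be the Choi state of the unitary $I_m\oplus U$. Then $\mathrm F(\rho_U,\hat\rho)^2=x$ for every $U$.

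(1) For Haar-random $U$,

$$\mathbb E_U\,\rho_U=x\hat\rho+(1-x)\frac{Q\otimes Q}{(d-m)^2}.$$

Every $\sigma\in\mathcal C_1$ satisfies $\operatorname{Tr}[\sigma\hat\rho]\le\operatorname{Tr}[\sigma(P\otimes I)]=x$ and $\operatorname{Tr}[\sigma(Q\otimes Q)]\le1-x$. As $\rho_U$ is pure, this gives $\mathbb E_U\mathrm F(\rho_U,\sigma)^2\le x^2+d^{-2}$. Averaging over $\sigma=\mathrm R(\hat\rho)$ and applying Jensen's inequality yields a $U$ with the stated bound. For $m=d-1$, the infidelity is $1/(2d)+O(d^{-2})$ before regularization and at least $1/d-O(d^{-2})$ after it.

(2) Take $m=d-1$, so that $U$ is a phase $e^{i\varphi}$. The pure output $\mathrm R(\hat\rho)$ is the Choi state of a unitary $V$. Put $a=\operatorname{Tr}[PV]$ and $b=V_{dd}$.

On the range of $P$, the matrix $PVP$ has $d-2$ singular values equal to $1$ and one equal to $|b|$. This is because $(PVP)^\dagger PVP=P-PV^\dagger QVP$, and the subtracted term has rank at most one and trace $1-|b|^2$. Hence $|a|\le d-2+|b|$, and

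$$\min_\varphi\mathrm F(\rho_U,\mathrm R(\hat\rho))=\min_\varphi\frac{|a+e^{-i\varphi}b|}d=\frac{\big||a|-|b|\big|}d\le1-\frac2d.$$

Comparing with the initial infidelity $1/(2d)+O(d^{-2})$ proves the claim. ∎

Both arguments bound every possible output. They therefore survive an arbitrarily small perturbation of $\hat\rho$ to a pure state with an invertible input marginal.

## C The normalization in chain form

**Lemma 9.** For all $z\in\mathbb C$, we have $G(z)\psi_n^K=\psi_n^{K(z)}$. In particular, (3) and (12) define the same comb when every $S_k$ is invertible.

*Proof.* Represent a vector $\sum_h|h\rangle\otimes\Psi|h\rangle$ by the matrix $\Psi$. Its first marginal is $(\Psi^\dagger\Psi)^{\mathsf T}$, and applying $g$ to the first factor sends $\Psi$ to $\Psi g^{\mathsf T}$.

The vector $\psi_{k-1}^K$ is represented by $\Psi=\Lambda_{k-1}^{1/2}Y$, where $Y:\mathsf H_{k-1}\to\mathsf E_{k-1}$ is a partial isometry with $YY^\dagger=\Lambda_{k-1}^0$. Across the cut $\mathsf H_{k-1}\mathsf A_k:\mathsf B_k\mathsf E_k$, the vector $\psi_k^K$ is represented by $K_k\Psi/\sqrt{d_k}=M_kY/\sqrt{d_k}$. Hence

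$$(\hat\rho_k^-)^{\mathsf T}=Y^\dagger S_kY/d_k,\qquad(\hat\rho_{k-1}\otimes\pi_k)^{\mathsf T}=Y^\dagger\Lambda_{k-1}Y/d_k.$$

Since $S_k$ is supported within $\Lambda_{k-1}^0$, it follows that $g_k(z)^{\mathsf T}=Y^\dagger S_k^{-z}\Lambda_{k-1}^zY$. So $g_k(z)\psi_k^K$ is represented by $M_kS_k^{-z}\Lambda_{k-1}^zY/\sqrt{d_k}=K_k(z)\Psi/\sqrt{d_k}$. In other words,

$$g_k(z)\,\psi_k^K=\widetilde{K_k(z)}\,\psi_{k-1}^K.$$

The operators $g_1,\dots,g_{k-1}$ act on $\mathsf H_{k-1}$ and commute with $\widetilde{K_k(z)}$, so the claim follows by induction on $k$. ∎
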